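\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Be}{Beta}

\title{Exact minimax power and the dimension threshold\\ for the high-dimensional two-sample linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
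We test whether the $p$ coefficients of a linear model change after observation $k$ out of $n$. The coefficients, their change and the covariance matrix of the Gaussian regressors are unknown and unrestricted. For phases of comparable length, we find the exact asymptotic minimax power over the whole range $p\to\infty$, $n-p\to\infty$, with known, unknown or unequal error variances. It is attained by explicit statistics computed from one pooled least squares fit. With a common unknown variance, a change of fixed size is detectable if and only if $n-p\gg n^{2/3}$ when the phases have equal length, and if and only if $n-p\gg n^{1/2}$ when $k/n$ stays away from $1/2$. With two unknown variances the threshold is always $n^{2/3}$, and the optimal test keeps its asymptotic level for arbitrary errors independent of the design. Chow's $F$ test is efficient only when $p/n\to0$. For an unknown change-point, we obtain the detection boundary with its exact constant.
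\end{abstract}

\section{Introduction}

Comparing the coefficients of two regressions is a classical problem, usually solved by the $F$ test of \citet{Chow}. In many applications the number $p$ of explanatory variables is now comparable to the number $n$ of observations, and the coefficients are not sparse. Two questions then arise. For how large a $p$ can a change still be detected, and which test detects it best?

One line of work uses empirical likelihood (EL). For a single sample, the EL ratio is asymptotically normal under growth conditions on $p$; see \citet{HMV}, \citet{CPQ} and, for $p$ nearly of order $n^{2/3}$, \citet{SX}. The two-sample linear model was treated by \citet{ZZL} for fixed $p$, and by \citet{CS} for growing $p$. The latter paper is our starting point. For a deterministic design, its authors reduce an EL ratio to a quadratic form in the difference of the average scores of the two phases. They prove asymptotic normality and consistency for $p=o(n^{1/3})$, with the scores evaluated at the true coefficients of the first phase. Their simulations go up to $p=n/2$, where the coverage is far below its nominal value.

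A second line of work corrects the level of $F$ tests with many regressors \citep{Cal,Ana,AS}. Optimal power has mostly been studied for sparse changes \citep{CVV,ZB}. The closest result for dense changes is due to \citet{GW}. For Gaussian regressors and $p<n$ proportional to $n$, they find the detection rate up to logarithmic factors. Their dense test rejects when the pooled residual sum of squares is large, so the error variance must be known or estimated independently at an almost parametric rate. For an unknown change-point, \citet{CL} obtain dense detection bounds of order $\sqrt{p\log\log n}$, up to factors that depend on the design covariance and on the size of the coefficients. To our knowledge, neither the best attainable power nor the largest dimension allowing detection with unknown variance has been determined.

We consider the two-phase model
\begin{equation}\label{model}
Y_i=\begin{cases}X_i^\top\beta+\eps_i,&1\le i\le k,\\ X_i^\top\beta_2+\eps_i,&k<i\le n,\end{cases}
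\end{equation}
where $X_i\sim\cN_p(0,\Sigma)$. With $\gamma=\beta-\beta_2$, the hypotheses are
\[
H_0:\gamma=0,\qquad H_1:\gamma\ne0 .
\]
Nothing is known about $\beta$, the direction of $\gamma$, or $\Sigma$. Put $\theta=k/n$ and $q=\theta(1-\theta)$. For Gaussian errors with unknown variance $\sigma^2$, we prove that the largest power which a level $\alpha$ test can guarantee against $\gamma^\top\Sigma\gamma\ge\rho^2\sigma^2$ is
\begin{equation}\label{headline}
\Phi\left(\frac{q\rho^2}{1+q\rho^2}\sqrt{\frac{(n-p)^3}{2np}+\frac{(1-2\theta)^2(n-p)^2}{2qn}}-z_\alpha\right)+o(1).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. The formula is uniform in $\rho$, and the only conditions on the dimension are $p\to\infty$ and $n-p\to\infty$. It therefore covers the case where each phase has fewer observations than variables, in which Chow's test does not exist. If the phases may have different error variances, the second term under the root disappears. The optimal test is then a recentred version of the score statistic of \citet{CS}.

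Section \ref{sec2} defines the statistics and lists the assumptions. Section \ref{sec3} gives the minimax power, the dimension threshold and the detection boundary for unknown $k$. Section \ref{sec4} quantifies the loss of Chow's test. Section \ref{sec5} contains the proofs, followed by the lemmas they use.

\section{Preliminaries}\label{sec2}

The statistic of \citet{CS} is a quadratic form in
\[
\psi_n(\beta)=\frac1k\sum_{i\le k}X_i(Y_i-X_i^\top\beta)-\frac1{n-k}\sum_{i>k}X_i(Y_i-X_i^\top\beta).
\]
We evaluate $\psi_n$ at the least squares estimator $\tilde\beta$ computed from all $n$ observations. For fixed $p$ this gives a Lagrange multiplier statistic \citep{And}. For large $p$, its centring and scale must be changed.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\hat v=v/\|v\|$ for the direction of a vector, and $\Rightarrow$ for convergence in law. The letter $C$ denotes positive constants. For $p<n$, let
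\[
m=n-p,\qquad \kappa=p/n,\qquad \mu=m/n,\qquad \tau=1-2\theta,\qquad s_n=\sqrt{2\kappa\mu/n}.
\]
Let $X$ be the $n\times p$ design matrix, $H$ the orthogonal projection on its columns, $M=I-H$, and $e=MY$ the pooled residual. Let $D$ be the projection on the first $k$ coordinates and $G=D-\theta I$. Then
\begin{equation}\label{G}
\tr G=0,\qquad G^2=qI+\tau G,\qquad e=M(GX\gamma+\eps),\qquad \psi_n(\tilde\beta)=X^\top Ge/(nq).
\end{equation}
In particular $\|HGe\|^2=n^2q^2\,\psi_n(\tilde\beta)^\top(X^\top X)^{-1}\psi_n(\tilde\beta)$.

The share of the first phase in the residual sum of squares is $U=\|D\hat e\|^2$. With $a=\hat e^\top G\hat e=U-\theta$, we have $\|G\hat e\|^2=q+\tau a=U(1-U)+a^2$. Define
\[
T=\frac{\|HG\hat e\|^2}{U(1-U)},\qquad W=\|HG\hat e\|^2-\kappa\|G\hat e\|^2,\qquad \Delta^2=(q+\tau a)^2+\frac{2q\kappa a^2}{\mu}.
\]
The centring in $W$ is analogous to that of \citet{Dic} and \citet{CL}, with $H$ in place of $XX^\top$. We use three standardized statistics, each with a weight (we take $\sgn 0=1$):
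\begin{align*}
Z_0&=\frac{\|e\|^2/\sigma^2-m}{\sqrt{2m}},& Z_1&=\sgn(\tau)\,a\sqrt{\frac n{2q}},& Z_2&=\frac W{s_n\Delta},\\
J_0&=\frac m2,& J_1&=\frac{\tau^2m^2}{2qn},& J_2&=\frac{m^3}{2np}.
\end{align*}
For $j=0,1,2$, put
\begin{equation}\label{stat}
\cI_j=\sum_{i=j}^2J_i,\qquad \cZ_j=\cI_j^{-1/2}\sum_{i=j}^2\sqrt{J_i}\,Z_i .
\end{equation}
Only $\cZ_0$ requires the error variance $\sigma^2$, and $\cZ_2=Z_2$.

\subsection{Assumptions}

\noindent\textbf{(A1)} The $X_i$ are i.i.d.\ $\cN_p(0,\Sigma)$, with $\Sigma$ positive definite, and are independent of $\eps$.

\noindent\textbf{(A2)} The $\eps_i$ are independent, with law $\cN(0,\sigma_1^2)$ for $i\le k$ and $\cN(0,\sigma_2^2)$ for $i>k$, where $\sigma_1,\sigma_2>0$.

\noindent\textbf{(A3)} $c_0\le\theta\le1-c_0$ for a constant $c_0>0$.

\noindent\textbf{(A4)} $p\to\infty$ and $n-p\to\infty$.

\medskip
Under (A1) and (A2) we distinguish three models, indexed by the number of unknown variances. In $\cM_0$, $\sigma_1=\sigma_2=\sigma$ is known. In $\cM_1$, $\sigma_1=\sigma_2=\sigma$ is unknown. In $\cM_2$, the Behrens--Fisher model, $\sigma_1$ and $\sigma_2$ are unrelated and unknown. In all three, $\beta,\beta_2,\Sigma$ are unrestricted. The size of the change is measured by
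\begin{equation}\label{omega}
\rho^2=\frac{\gamma^\top\Sigma\gamma}{\max(\sigma_1^2,\sigma_2^2)},\qquad \omega=\omega(\rho)=\frac{q\rho^2}{1+q\rho^2}.
\end{equation}
Fix $\alpha\in(0,1)$. The minimax power in $\cM_j$, over all randomized tests $\phi(X,Y)$, is
\[
\pi_j(\rho_n)=\sup\Big\{\inf_{\rho\ge\rho_n}\E\phi\ :\ \sup_{H_0}\E\phi\le\alpha\Big\}.
\]
All parameters may depend on $n$. Each limit below holds for every sequence of parameters, and hence uniformly.

\section{Main Results}\label{sec3}

We first give the laws of the statistics, and then show that no other test does better. Under $H_0$ with equal variances, the joint law is explicit for every sample size.

\begin{proposition}\label{p1}
Assume (A1), (A2), $\sigma_1=\sigma_2=\sigma$, $1\le k<n$ and $1\le p\le n-2$. Under $H_0$, the variables $\|e\|^2$, $U$ and $T$ are independent, with
\[
\|e\|^2/\sigma^2\sim\chi^2_m,\qquad U\sim\Be\Big(\frac k2,\frac{n-k}2\Big),\qquad T\sim\Be\Big(\frac p2,\frac{n-p-1}2\Big).
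\]
\end{proposition}

Each $\cZ_j$ is a function of these three variables, so exact critical values are available. The statistic $Z_2$ needs no model for the errors.

\begin{proposition}\label{p2}
Assume (A1), (A3), (A4), and let $\eps\ne0$ be any deterministic vector. Under $H_0$, $Z_2\Rightarrow\cN(0,1)$. For every $\gamma$ and every fixed $z$,
\[
\PP[Z_2>z]\ge\Phi\big(\omega\sqrt{J_2}-z\big)-o(1),
\]
where $\omega$ is given by \eqref{omega} with $\sigma_1^2=k^{-1}\sum_{i\le k}\eps_i^2$ and $\sigma_2^2=(n-k)^{-1}\sum_{i>k}\eps_i^2$.
\end{proposition}

By conditioning, this applies to any almost surely nonzero error vector independent of $X$. Its components may be dependent, skewed or without moments.

\begin{proposition}\label{p3}
Assume (A1)--(A4) and $\sigma_1=\sigma_2=\sigma$. For $j=0,1,2$ and every fixed $z$,
\[
\PP[\cZ_j>z]=\Phi\big(\omega\sqrt{\cI_j}-z\big)+o(1).
\]
\end{proposition}

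To bound the power of an arbitrary test, one would like to draw $\gamma$ from the prior $\cN(0,g(X^\top X)^{-1})$ of \citet{Zel}. This is not allowed, because the parameter cannot depend on the random design. The next result obtains the same effect from the fact that $\Sigma$ is unknown. It uses the triangular group and a non-uniform prior on its orbits, a method that comes from the work of \citet{GKS}, \citet{GK} and \citet{Sha} on the $T^2$ and $R^2$ tests.

Let $Q$ be a uniformly distributed $n\times p$ matrix with orthonormal columns, and $H=QQ^\top$. Choose measurably an $n\times m$ matrix $V$ with orthonormal columns such that $VV^\top=I-H$. Put
\begin{equation}\label{AS}
S=V^\top GV,\qquad A=V^\top GHGV=qI+\tau S-S^2 .
\end{equation}
For a positive definite matrix $\Omega$ depending on $Q$, let $P_\Omega$ be the law of $(Q,z)$ when $z\mid Q\sim\cN_m(0,\Omega)$, and let $\E_\Omega$ be the corresponding expectation.

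\begin{proposition}\label{p4}
Assume (A1), (A2) and $p<n$. For every test $\phi(X,Y)$ there is a test $\bar\phi(Q,z)$ with the following properties, simultaneously for all $k$.

(i) If $\Omega=V^\top(\sigma_1^2D+\sigma_2^2(I-D))V$, then $\E_\Omega\bar\phi$ is at most the supremum of $\E\phi$ under $H_0$ with these two variances.

(ii) Let $B_0\sim\Be(p/2,m/2)$. For all $g,\rho_n>0$,
\[
\inf\{\E\phi:\ \rho\ge\rho_n,\ \sigma_1=\sigma_2=1\}\le \E_{I+gA}\bar\phi+\PP[gB_0<\rho_n^2].
\]
\end{proposition}

We can now state the main result. Formula \eqref{headline} is the case $j=1$.

\begin{theorem}\label{t1}
Assume (A1)--(A4). For $j=0,1,2$ and every sequence $\rho_n>0$,
\[
\pi_j(\rho_n)=\Phi\big(\omega(\rho_n)\sqrt{\cI_j}-z_\alpha\big)+o(1).
\]
In $\cM_j$, the test that rejects when $\cZ_j>z_\alpha$ has size $\alpha+o(1)$ and attains this power.
\end{theorem}

Each unknown variance removes exactly one of the terms $J_0$ and $J_1$. The dense test of \citet{GW} uses $Z_0$ alone, which is the component lost when $\sigma$ is unknown. Since $\omega<1$, a bounded $\cI_j$ limits the power however large the change is. This determines the dimensions in which detection is possible.

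\begin{corollary}\label{c1}
Assume (A1)--(A3), and let $p\ge1$ be any sequence. Put
\[
m_1=\min\Big(n^{2/3},\ \frac{n^{1/2}}{|1-2\theta|}\Big),\qquad m_2=n^{2/3}.
\]
For $j=1,2$ and fixed $\rho>0$, we have $\pi_j(\rho)\to1$ if and only if $(n-p)/m_j\to+\infty$. If $(n-p)_+/m_j\to0$, then $\sup_{\rho>0}\pi_j(\rho)\to\alpha$.
\end{corollary}

For small $p$, equal phases give the highest power. Near $p=n$ they are the hardest case. The reason is that the pooled fit leaves the term $GX\gamma$ in \eqref{G}. Its components have variance $(1-\theta)^2\gamma^\top\Sigma\gamma$ in the first phase and $\theta^2\gamma^\top\Sigma\gamma$ in the second. The statistic $Z_1$ detects this difference, which vanishes at $\theta=1/2$.

Proposition \ref{p2}, applied to $Y-DX\gamma$, also gives a confidence region.

\begin{corollary}\label{c2}
Assume (A1), (A3), (A4) and $\PP[\eps=0]\to0$. Let $Z_2(\gamma_0)$ be computed from the responses $Y-DX\gamma_0$. Then $\{\gamma_0:Z_2(\gamma_0)\le z_\alpha\}$ contains $\gamma$ with probability tending to $1-\alpha$.
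\end{corollary}

Suppose now that $k$ is unknown. Let $\ell_n=\log\log n$, and let $k_n\le n^{1/4}$ be integers with $k_n/\ell_n\to\infty$. For $t>0$, let $H_1(t)$ be the set of parameters of $\cM_1$, including $k$, such that
\[
k_n\le k\le n-k_n,\qquad \omega\sqrt{\cI_1}\ge t\sqrt{2\ell_n}.
\]
The grid $\mathcal K$ consists of the integers $l=\lceil k_n(1+1/\ell_n)^i\rceil\le n/2$, $i\ge0$, and their reflections $n-l$. For $l\in\mathcal K$, let
\[
\widetilde\cZ(l)=\cI_1^{-1/2}\Big(\sqrt{J_1}\,Z_1+\sqrt{J_2}\,\frac{T-\kappa}{s_n}\Big),
\]
where every quantity on the right is computed with $l$ in place of $k$.

\begin{theorem}\label{t2}
Consider $\cM_1$, with $\limsup p/n<1$ and $p/\ell_n\to\infty$.

(i) If $t>t'>1$, the test that rejects when $\max_{l\in\mathcal K}\widetilde\cZ(l)>t'\sqrt{2\ell_n}$ has size tending to $0$ and power tending to $1$ uniformly on $H_1(t)$.

(ii) If $t<1$, every sequence of tests satisfies $\inf_{H_1(t)}\E\phi\le\sup_{H_0}\E\phi+o(1)$.
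\end{theorem}

An iterated logarithm plays the same role for a change in a Gaussian mean \citep{LGS}, and part (ii) uses the geometric mixture over locations familiar from that problem.

\begin{remark}
By Proposition \ref{p2}, the formula for $\pi_2$ also holds in a nonparametric model. One may allow all independent errors with $\PP[\eps=0]=0$, $\E\eps_i^2\le\sigma^2$ and $\E\eps_i^4\le C\sigma^4$, where $\sigma$ is unknown, $C\ge3$ is fixed and $\rho^2=\gamma^\top\Sigma\gamma/\sigma^2$. The upper bounds on power apply to every test, including any calibration of the EL ratio. On the other hand, all our power results use Gaussian regressors with the same law in both phases. We make no claim of optimality for other designs.
\end{remark}

\section{Comparison with Chow's test}\label{sec4}

\subsection{Asymptotic efficiency}

Chow's test has $\nu_1=\min(p,k,n-k)$ and $\nu_2=m-\nu_1$ degrees of freedom, and exists when $\nu_2\ge1$. With homoscedastic Gaussian errors, its level is exact for every deterministic design. The statistic $\cZ_1$ can be given the same guarantee. Let $c_\alpha(X)$ be the $(1-\alpha)$-quantile of $\cZ_1$ when $X$ is fixed and $\hat e$ is uniform on the unit sphere of the range of $M$. This is the conditional null law of $\hat e$, so the test $\{\cZ_1>c_\alpha(X)\}$ has level $\alpha$ for every design of full rank.

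\begin{proposition}\label{p5}
Assume (A1)--(A4) and $\sigma_1=\sigma_2$.

(i) We have $c_\alpha(X)\to z_\alpha$ in probability. Hence the test $\{\cZ_1>c_\alpha(X)\}$ attains $\pi_1$ asymptotically.

(ii) If $\nu_2\to\infty$, Chow's test has power $\Phi(\omega\sqrt{\cI_C}-z_\alpha)+o(1)$, where $\cI_C=m\nu_2/(2\nu_1)$.
\end{proposition}

Take $k\le n/2$, by symmetry. Direct calculation gives
\[
\cI_C=\Big(1-\frac{p^2}{m^2}\Big)J_2\quad\text{if }p\le k,\qquad
1-\frac{\cI_C}{\cI_1}=\frac{\theta[1-\theta-\kappa\mu(4-5\theta)]}{\mu(q\mu+\tau^2\kappa)}\ge\frac{\theta^2}4\quad\text{if }k<p<n-k .
\]
Thus $\cI_C/\cI_1\to1$ if and only if $p/n\to0$. For equal phases the efficiency is $1-p^2/(n-p)^2$, which tends to zero as $p/n\to1/2$.

This is compatible with the classical optimality of the $F$ test, which measures the change by $\|MGX\gamma\|$. When $p$ is comparable to $n$, that norm gives very unequal weights to changes with the same population size $\gamma^\top\Sigma\gamma$.

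\subsection{Numerical values}

Table \ref{tab} uses five triples $(n,k,p)$ from the simulations of \citet{CS}. Its entries are values of the limiting formulas, not Monte Carlo estimates.

\begin{table}[h]
\centering
\caption{Efficiency of Chow's test, and its limiting power when the minimax power is $0.90$ and $\alpha=0.05$.}\label{tab}
\medskip
\begin{tabular}{|rrr|rr|c|c|}\hline
$n$&$k$&$p$&$\cI_1$&$\cI_C$&$\cI_C/\cI_1$&power\\ \hline
200&75&50&184&150&0.82&0.84\\
400&280&100&423&300&0.71&0.79\\
600&350&200&282&200&0.71&0.79\\
600&350&300&84&30&0.36&0.54\\
1000&350&300&669&467&0.70&0.79\\ \hline
\end{tabular}
\end{table}

\section{Appendix}\label{sec5}

We pass to subsequences without further comment, so that the nonnegative deterministic sequences considered have limits in $[0,\infty]$. Since $J_2\ge n\mu^3/2$, every $\omega\in[0,1]$ satisfies $(\mu\omega)^3\le2\omega^2J_2/n$. Therefore
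\begin{equation}\label{small}
\omega\sqrt{J_2}=O(1)\quad\text{implies}\quad\mu\omega\to0 .
\end{equation}
Let $r^2=\gamma^\top\Sigma\gamma$. We write $X\gamma=rx$, where $x\sim\cN_n(0,I)$ is a fixed linear combination of the columns of $X$; if $r=0$, any such combination will do. Put
\begin{equation}\label{xy}
y=rGx+\eps,\qquad y'=y-(\hat x^\top y)\hat x,\qquad u=y'/\|y'\|,\qquad \xi=u^\top Gu,\qquad \eta=\hat x^\top Gu .
\end{equation}
Then $e=My'$, and $u$ is almost surely defined if $r>0$ or $\eps\ne0$.

\subsection{Proposition and Theorem proofs}

\begin{proof}[Proof of Proposition \ref{p1}]
Here $e=M\eps$. Conditioning on $H$ shows that $\|e\|^2/\sigma^2$ is $\chi^2_m$ and independent of $(H,\hat e)$. The law of $(H,\hat e)$ is invariant under simultaneous orthogonal transformations. Hence $\hat e$ is uniform on the sphere, which gives the law of $U$. Moreover, given $\hat e$, the range of $H$ is a uniform $p$-dimensional subspace of $\hat e^\perp$. The vector $G\hat e-a\hat e$ lies in $\hat e^\perp$, has squared norm $U(1-U)$, and is mapped by $H$ to $HG\hat e$. So the conditional law of $T$ given $\hat e$ is $\Be(p/2,(n-1-p)/2)$.
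\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
The statistic $Z_2$ is unchanged by rescaling $Y$ or exchanging the phases. We may thus assume
\[
qr^2+\theta\sigma_1^2+(1-\theta)\sigma_2^2=1,\qquad \lambda:=\sigma_1^2-\sigma_2^2\ge0 .
\]
By \eqref{G}, $\tr G^2=nq$ and $\tr G^3=nq\tau$. By Chebyshev's inequality, the quantities $\|y\|^2$, $x^\top y$, $x^\top Gy$, $y^\top Gy$, divided by $n$, are within $\OP(n^{-1/2})$ of $1$, $0$, $qr$, $q\tau r^2+q\lambda$. Hence
\begin{equation}\label{xieta}
\eta=qr+\OP(n^{-1/2}),\qquad \xi=q\tau r^2+q\lambda+\OP(n^{-1/2}).
\end{equation}
Put $d_n=qr^2\sqrt{J_2}$. Since $J_2=o(n^2)$, Lemma \ref{l2} gives
\begin{equation}\label{W2}
W/s_n=\big(\sqrt{qd_n}+\oP(1)\big)^2+\mathcal E+\oP(1),
\end{equation}
with $\mathcal E=\OP(1)$ and $c_0^2\le\Delta\le C+\oP(1)$. If $d_n\to\infty$, then $Z_2\to\infty$ in probability and we are done.

If $d_n$ is bounded, \eqref{small} gives $\mu r^2\to0$. Then $\mu\eta^2=\oP(1)$ and $\sqrt\mu\,\xi=\sqrt\mu\,q\lambda+\oP(1)$. By Lemma \ref{l2}, both $\Delta^2$ and the sum of the squared coefficients of $\mathcal E$ equal $q^2\Delta_0^2+\oP(1)$, where
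\[
\Delta_0^2=(1+\tau\mu\lambda)^2+2\kappa\mu q\lambda^2 .
\]
Consequently $Z_2-d_n/\Delta_0\Rightarrow\cN(0,1)$. This includes $H_0$, where $d_n=0$.

Let $\Gamma=qr^2+\sigma_1^2$, so that $\omega\sqrt{J_2}=d_n/\Gamma$. It remains to check that $\Delta_0\le\Gamma$. Put $\vartheta=\kappa(1-\theta)+\mu\theta$. Then $1+\tau\mu\lambda=\Gamma-\vartheta\lambda$, $4\kappa\mu q\le\vartheta^2$ and $0\le\vartheta\lambda\le\Gamma$. Thus $\Delta_0^2\le(\Gamma-\vartheta\lambda)^2+(\vartheta\lambda)^2\le\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Rescale so that $\sigma^2+qr^2=1$. Then $\omega=qr^2$ and $\sigma^2=1-\omega$. The components of $y$ are independent:
\begin{equation}\label{yi}
y_i=\varsigma_i\tilde y_i,\qquad \varsigma_i^2=1+\omega\tau G_{ii}/q,\qquad \tilde y_i\sim\cN(0,1).
\end{equation}
Let $N_5=(2qn)^{-1/2}\sum_i G_{ii}(\tilde y_i^2-1)$ and $N_6=(2n)^{-1/2}\sum_i(\tilde y_i^2-1)$. These are uncorrelated functions of $(x,\eps)$. With the variables of Lemma \ref{l2}, $(N_1,\dots,N_6)\Rightarrow\cN_6(0,I)$.

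We have $y^\top(G-\tau\omega I)y=\sum_i(G_{ii}-\tau\omega)\varsigma_i^2(\tilde y_i^2-1)$, with coefficients $G_{ii}+O(\omega)$. Also $\hat x^\top y=\OP(1)$ and $\hat x^\top Gy=\sqrt{nq\omega}+\OP(1)$. It follows that
\begin{gather*}
\|y'\|^2=n+\sqrt{2n}\,N_6+\OP(\omega\sqrt n+1),\qquad \eta=\sqrt{q\omega}+\OP(n^{-1/2}),\\
\xi=\tau\omega+\sqrt{2q/n}\,N_5+\OP\big(\sqrt{\omega/n}+1/n\big).
\end{gather*}
So \eqref{W2} holds with $d_n=\omega\sqrt{J_2}$. We also have \eqref{aexp}, $\|e\|^2=(\mu+s_nN_3)\|y'\|^2$ and $\sigma^{-2}\ge1+\omega$. Together these give $Z_i\ge C^{-1}\omega\sqrt{J_i}-\OP(1)$ for $i=0,1,2$. This proves the claim when $\omega\sqrt{\cI_j}\to\infty$.

Suppose that $\omega\sqrt{\cI_j}$ is bounded. Then $\mu\omega\to0$ by \eqref{small}. In Lemma \ref{l2} we therefore have $\sqrt\mu\,\xi=\oP(1)$, $\mu v=\mu q+\oP(1)$ and $\Delta=q+\oP(1)$. Hence
\begin{align*}
Z_2&=\omega\sqrt{J_2}+N_4+\oP(1),\\
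Z_1&=\omega\sqrt{J_1}+\sgn(\tau)\big(\sqrt{2\kappa\mu}\,N_1+\kappa N_2+\mu N_5\big)+\oP(1).
\end{align*}
If $j=0$, then also $\omega=O(m^{-1/2})$, and
\[
Z_0=\omega\sqrt{J_0}+\sqrt\kappa\,N_3+\sqrt\mu\,N_6+\oP(1).
\]
The three random parts involve disjoint sets of the $N_i$. In each, the squared coefficients sum to one. Thus $\cZ_j-\omega\sqrt{\cI_j}\Rightarrow\cN(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
We use the Hunt--Stein theorem in the following form \citep[Theorems 6.5.1 and 8.5.1]{LR}; see also \citet{BM}. Suppose that a dominated family of laws on a Euclidean space is invariant under a continuous action of a solvable Lie group. Then for every test $\phi$ there is an invariant test whose power at each parameter lies between the infimum and the supremum of the power of $\phi$ on the orbit of that parameter.

Apply this to the maps $(X,Y)\mapsto(XK,Y+Xb)$, where $b\in\mathbb R^p$ and $K$ is upper triangular with positive diagonal. They multiply $[X,Y]$ by upper triangular matrices, so they form a solvable group. They preserve $k$, $\sigma_1$, $\sigma_2$ and $\gamma^\top\Sigma\gamma$.

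Let $X=QR$ be the Gram--Schmidt decomposition. An invariant test is a function $\bar\phi$ of $Q$ and $z=V^\top Y=V^\top(GQR\gamma+\eps)$. Take $\Sigma=I$. By Bartlett's decomposition, $Q$ is uniform and independent of $R$, and $R$ has the law in Lemma \ref{l3}. Taking $\gamma=0$ proves (i).

For (ii), draw $\gamma=\sqrt g\,\delta$ independently of $(X,\eps)$, with $\delta$ as in Lemma \ref{l3}. Then $R\gamma\sim\cN_p(0,gI)$ is independent of $(Q,\eps)$, so $(Q,z)$ has law $P_{I+gA}$. Also $\rho^2=g\|\delta\|^2$ has the law of $gB_0$. For each $\delta$ with $\rho\ge\rho_n$, the power of $\bar\phi$ is at least the infimum in (ii). Integrating over $\delta$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Propositions \ref{p2} and \ref{p3} give the size and the guaranteed power of $\{\cZ_j>z_\alpha\}$. For $j=2$ we condition on $\eps$, whose mean squares in the two phases are $\sigma_1^2(1+\oP(1))$ and $\sigma_2^2(1+\oP(1))$. For any $\epsilon>0$, the critical value $z_\alpha+\epsilon$ gives level $\alpha$ for large $n$. This proves the lower bound on $\pi_j$.

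For the upper bound, we may assume $\omega(\rho_n)\sqrt{\cI_j}\to d<\infty$. Let $\phi$ have level $\alpha$ in $\cM_j$; if $j=0$, rescale so that $\sigma=1$.

\emph{Step 1. Reduction to two simple hypotheses.} Put $\tilde\rho^2=(1+p^{-1/4})\rho_n^2$, $g=\tilde\rho^2/\kappa$ and $\tilde\omega=\omega(\tilde\rho)$. Then $\tilde\omega\sqrt{\cI_j}\to d$. The variable $B_0/\kappa$ has mean $1$ and variance at most $2/p$, so
\begin{equation}\label{B0}
\PP[gB_0<\rho_n^2]=O(p^{-1/2}).
\end{equation}
Let $F=V^\top G(H-\kappa I)GV$. By \eqref{G},
\[
\Omega:=I+gA=(1+q\tilde\rho^2)I+\tilde\rho^2\tau S+gF .
\]
Define
\[
\Omega_0=I,\qquad \Omega_1=(1+q\tilde\rho^2)I,\qquad \Omega_2=\Omega_1+\tilde\rho^2\tau S=V^\top(I+\tilde\rho^2G^2)V .
\]
Each $\Omega_j$ corresponds to a null parameter of $\cM_j$. For $j=2$ the variances are $1+\tilde\rho^2(1-\theta)^2$ and $1+\tilde\rho^2\theta^2$. By Proposition \ref{p4}, $\E_{\Omega_j}\bar\phi\le\alpha$, and it suffices to prove $\limsup\E_\Omega\bar\phi\le\Phi(d-z_\alpha)$.

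\emph{Step 2. The difference of the covariance matrices.} Let $E_j=(\Omega-\Omega_j)/(1+q\tilde\rho^2)$, that is,
\[
E_2=\frac{\tilde\omega}{q\kappa}F,\qquad E_1=E_2+\frac{\tilde\omega\tau}qS,\qquad E_0=E_1+\tilde\omega I .
\]
Let $z\sim\cN_m(0,I)$ be independent of $Q$. Then $(H,Vz)$ has the law of $(H,e)$ under $H_0$ with $\sigma=1$. With this identification, $z^\top Fz=\|e\|^2W$ and $z^\top Sz=\|e\|^2a$. Since $\|e\|^2/m=1+\oP(1)$ and $\Delta=q+\oP(1)$, Proposition \ref{p3} gives
\begin{equation}\label{quad}
\tfrac12z^\top E_jz-\tfrac12\tilde\omega m\mathbf 1_{\{j=0\}}=\tilde\omega\sqrt{\cI_j}\,\big(\cZ_j+\oP(1)\big)\Rightarrow\cN(0,d^2).
\end{equation}
By Lemma \ref{l4},
\begin{equation}\label{norms}
\|E_j\|=\oP(1),\qquad \tfrac12\|E_j\|_F^2\le d^2+\oP(1).
\end{equation}

\emph{Step 3. Normalization.} We claim that $\|\Omega_j/(1+q\tilde\rho^2)-I\|=\oP(1)$. For $j=1$ this norm is zero. For $j=0$ it equals $\tilde\omega=O(m^{-1/2})$. For $j=2$ it is at most $\tilde\omega\|S\|/q$, where $\|S\|\le1$. By \eqref{small}, either $\tilde\omega\to0$, or $\mu\to0$ and Lemma \ref{l6}(i) applies. This proves the claim. Hence \eqref{norms} also holds for $\Omega_j^{-1/2}(\Omega-\Omega_j)\Omega_j^{-1/2}$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of this matrix, and $s^2=\frac12\sum\lambda_i^2$.

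\emph{Step 4. The likelihood ratio.} Under $P_{\Omega_j}$ and given $Q$, the ratio $L=dP_\Omega/dP_{\Omega_j}$ satisfies
\[
\log L=\frac12\sum_i\Big(\frac{\lambda_i\zeta_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big),
\]
with independent standard normal $\zeta_i$. We have $\max|\lambda_i|=\oP(1)$ and $s\le d+\oP(1)$. By Lyapunov's theorem, the bounded Lipschitz distance between this conditional law and $\cN(-s^2/2,s^2)$ tends to zero in probability.

For every $K>0$,
\[
\E_\Omega\bar\phi\le K\alpha+\E_{\Omega_j}(L-K)_+=K\alpha+1-\E_{\Omega_j}\min(L,K).
\]
For $N\sim\cN(0,1)$, the function $s\mapsto\E(e^{sN-s^2/2}-K)_+$ is continuous, and it is nondecreasing by the conditional Jensen inequality. Therefore
\[
\limsup\E_\Omega\bar\phi\le K\alpha+\E\big(e^{dN-d^2/2}-K\big)_+ .
\]
For $K=e^{dz_\alpha-d^2/2}$, the right side equals $\Phi(d-z_\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
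The minimax power is nonincreasing in $p$, since an independent Gaussian column can be appended to $X$ before applying a test. For $\lfloor n/2\rfloor\le p<n$ we have $\cI_2\asymp m^3/n^2$ and $\cI_1\asymp m^3/n^2+\tau^2m^2/n$. In this range, $\cI_j$ tends to $0$, stays bounded or tends to $\infty$ exactly when $m/m_j$ does.

For sufficiency, apply Theorem \ref{t1} in dimension $\max(p,\lfloor n/2\rfloor)$. For necessity, take a subsequence on which $(n-p)_+/m_j$ is bounded, and apply the theorem in dimension $\min(p,n-\lceil\log n\rceil)$. The same choice proves the last assertion, because $\omega<1$ and $\pi_j\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Here $\mu$ is bounded away from zero and $J_2\ge n/C$. Assumption (A3) is not used.

\emph{(i) Size.} Under $H_0$, Proposition \ref{p1} applies at each $l\in\mathcal K$. The parameters of both Beta laws are of larger order than $\ell_n$, and $\E T=\kappa+o(s_n)$. Independence, Lemma \ref{l5} and the Chernoff bound give, uniformly in $l$,
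\[
\PP\big[\widetilde\cZ(l)>t'\sqrt{2\ell_n}\big]\le\exp\big(-(t'^2-o(1))\ell_n\big).
\]
Since $|\mathcal K|=O(\ell_n\log n)$, the size tends to zero.

\emph{Power.} By symmetry, let $k\le n/2$. Choose $l\in\mathcal K$ with $k/(1+1/\ell_n)\le l\le k$, and let $D'$ be the projection on the first $l$ coordinates. We use Lemma \ref{l1}, with $U$, $T$ and $c$ computed at $l$. The symbols $\theta,q,\tau,J_1,\cI_1$ refer to the true $k$.

Normalize as in \eqref{yi}. For $i\le k$, the variance of $y_i$ is $\varsigma^2=1+\omega\tau/\theta\ge1$. Moreover $\sum_i\varsigma_i^4\le Cn/\theta$ and $\E(x^\top y)^2\le2n$. Thus $\hat x^\top y=\OP(1)$, $\|y'\|^2=n(1+\OP(k^{-1/2}))$, and
\begin{gather*}
\|D'u\|^2=\frac ln\varsigma^2\big(1+\OP(l^{-1/2})\big),\qquad
\|D'w\|^2=\frac ln\big(1+\OP(l^{-1/2})\big),\\
u^\top D'w=\OP\big(\varsigma\sqrt l/n\big).
\end{gather*}
Put $\upsilon=\mu\omega\tau/\theta=\omega\sqrt{2(1-\theta)J_1/k}$. Since $B=\mu+\OP(n^{-1/2})$, we obtain
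\[
U=\frac ln(1+\upsilon)\big(1+\OP(l^{-1/2})\big),\qquad Z_1(l)=(1+\oP(1))\,\omega\sqrt{J_1}+\OP(1).
\]
In particular $U(1-U)\le q(1+\upsilon)(1+\oP(1))$.

Next, $x^\top D'y'=r(1-\theta)l(1+\oP(1))+\OP(\sqrt l)$ and $\hat x^\top D'w=\OP(\sqrt l/n)$. As $\hat x\perp\hat e$, it follows that
\[
c=\hat x^\top D'\hat e=\sqrt{\mu q\omega}\,(1+\oP(1))+\OP\big(\sqrt{q/n}\big).
\]
Lemma \ref{l1} gives $T\ge B'+(1-B')c^2/(U(1-U))$. We have $B'=\kappa+\OP(s_n)$, $\mu^2/s_n=\sqrt{J_2}$ and $ns_n\to\infty$. Hence
\[
\frac{T-\kappa}{s_n}\ge(1-\oP(1))\frac{\omega\sqrt{J_2}}{1+\upsilon}-\OP(1).
\]
Finally $\sqrt{J_1(l)}=(1+o(1))\sqrt{J_1}+o(\sqrt n)$, so the unit vectors of weights at $l$ and at $k$ differ by $o(1)$. With $d_n=\omega\sqrt{\cI_1}$ we have $\upsilon\le d_n\sqrt{2/k}$, and therefore
\[
\widetilde\cZ(l)\ge(1-\oP(1))\frac{d_n}{1+d_n\sqrt{2/k}}-\OP(1).
\]
The fraction increases with $d_n$. Since $d_n\ge t\sqrt{2\ell_n}$ and $k/\ell_n\to\infty$, it is at least $(t-o(1))\sqrt{2\ell_n}$. This proves (i).

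\emph{(ii)} Consider the locations $k^{(i)}=\lceil n^{1/4}\rceil\lceil\log n\rceil^i$, $i=1,\dots,\nu$, that do not exceed $n^{1/2}$. Then $\log\nu\sim\ell_n$. At $k=k^{(i)}$, define $\rho_i$ by $\omega(\rho_i)\sqrt{\cI_1}=t\sqrt{2\ell_n}$, and let $g_i=(1+p^{-1/4})\rho_i^2/\kappa$. Uniformly in $i$, we have $\omega(\rho_i)\to0$ and $q^2\cI_1\sim\mu^2k(k+p)/(2p)$. Thus
\begin{equation}\label{gi}
g_i^2\sim\frac{4t^2\ell_nn^2}{\mu^2pk(k+p)} .
\end{equation}

Let $D_i$ and $A_i$ be the matrices $D$ and $A$ at $k^{(i)}$. Put $\Lambda_i=g_iA_i$ and $K_i=Q^\top D_iQ$. Since $A_i=V^\top D_iQQ^\top D_iV$, its nonzero eigenvalues are those of $K_i-K_i^2$. The nonzero eigenvalues of $K_i$ are those of the upper left $k\times k$ block of $H$. For $i<j$,
\begin{equation}\label{cross}
\tr(A_iA_j)=\|K_i(I-K_j)\|_F^2\le\tr K_i^2 .
\end{equation}
By \eqref{gi} and Lemma \ref{l6}(ii), there is a sequence $\epsilon_n\to0$ such that the events
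\[
\mathcal G_i=\big\{\|\Lambda_i\|\le\tfrac12,\quad \tfrac14\|\Lambda_i\|_F^2\le(1+\epsilon_n)t^2\ell_n,\quad g_i^2\tr K_i^2\le C\ell_n\big\}
\]
satisfy $\min_i\PP[\mathcal G_i]\to1$. These events depend only on $Q$.

Let $L_i=dP_{I+\Lambda_i}/dP_I$ and $\tilde L_i=L_i\mathbf 1_{\mathcal G_i}\mathbf 1_{\{L_i\le\nu^t\}}$. Under $P_{I+\Lambda_i}$ and given $Q$, the variable $\log L_i$ has mean at most $\frac14\|\Lambda_i\|_F^2$ and variance $\frac12\|\Lambda_i\|_F^2$. Since $t^2<t$, Chebyshev's inequality gives $\E_I\tilde L_i\to1$ uniformly in $i$. Also $\E_I\tilde L_i^2\le\nu^t=o(\nu)$. For $i<j$, on $\mathcal G_i\cap\mathcal G_j$, a Gaussian integral and \eqref{cross} give
\[
\E_I[L_iL_j\mid Q]=\det(I-\Lambda_i\Lambda_j)^{-1/2}\le e^{\tr(\Lambda_i\Lambda_j)}\le e^{C\ell_ng_j/g_i}=1+o(1),
\]
because $g_j/g_i\le C(\log n)^{-1/2}$.

Hence $\nu^{-1}\sum_i\tilde L_i\to1$ in $L^2(P_I)$. The larger variable $\nu^{-1}\sum_iL_i$ has mean one, so it tends to $1$ in $L^1(P_I)$. By Proposition \ref{p4} and \eqref{B0},
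\[
\inf_{H_1(t)}\E\phi\le\frac1\nu\sum_i\E_{I+\Lambda_i}\bar\phi+o(1)=\E_I\bar\phi+o(1)\le\sup_{H_0}\E\phi+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p5}]
(i) As in \eqref{quad}, under $H_0$ with $\sigma=1$,
\[
\cZ_1=\tfrac12z^\top Ez+\oP(1),\qquad E=\frac{A-q\kappa I}{q\kappa\sqrt{\cI_1}} .
\]
Lemma \ref{l4} gives $\|E\|=\oP(1)$ and $s^2:=\frac12\|E\|_F^2\le1+\oP(1)$. Lemma \ref{l7} gives $\tr E=\oP(1)$. So the conditional law of $\cZ_1$ given $X$ is asymptotically $\cN(0,s^2)$. Its unconditional limit is $\cN(0,1)$, whence $\E e^{-s^2/2}\to e^{-1/2}$. Together with $s\le1+\oP(1)$, this forces $s\to1$ in probability. The conditional quantile therefore converges to $z_\alpha$.

(ii) Given $X$, Chow's statistic $F_C$ has a noncentral $F_{\nu_1,\nu_2}$ law with noncentrality $\rho^2\|MGx\|^2$. Lemma \ref{l1} with $r=1$ and $\eps=0$ shows that $\|MGx\|^2=qm(1+\oP(1))$. Since $\cI_C\ge\nu_2/2\to\infty$, the sequences $q\rho^2\sqrt{\cI_C}$ and $\omega\sqrt{\cI_C}$ have the same limit $d$. If $d<\infty$, the noncentrality is $\oP(\nu_1)$. The central limit theorem for the numerator and denominator then gives $(F_C-1)\sqrt{\nu_1\nu_2/(2m)}\Rightarrow\cN(d,1)$. The case $d=\infty$ follows because the power increases with $\rho$.
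\end{proof}

\subsection{Lemmas}

The first lemma describes the pooled fit exactly, for any errors and any change. Beta laws produced in this way by Gaussian covariates are discussed by \citet{DD}.

\begin{lemma}\label{l1}
Assume (A1), $3\le p\le n-2$ and $y'\ne0$ almost surely. There are variables
\[
B\sim\Be\Big(\frac m2,\frac{p-1}2\Big),\qquad B'\sim\Be\Big(\frac{p-2}2,\frac{m-1}2\Big)
\]
and a vector $w$ with the following properties. The three objects $B$, $B'$ and $(x,\eps,w)$ are independent. Given $(x,\eps)$, $w$ is uniform on the unit sphere of $\{x,u\}^\perp$. Moreover
\[
\|e\|^2=B\|y'\|^2,\qquad \hat e=\sqrt B\,u+\sqrt{1-B}\,w,\qquad \|HG\hat e\|^2=b^2+c^2+B'h,
\]
where
\[
f=\sqrt{1-B}\,u-\sqrt B\,w,\qquad b=f^\top G\hat e,\qquad c=\hat x^\top G\hat e,\qquad h=U(1-U)-b^2-c^2 .
\]
The formula for $\|HG\hat e\|^2$ also holds, with another $B'$, when $G,U,b,c,h$ in it are computed at a point $l\ne k$.
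\end{lemma}

\begin{proof}
Condition on $(x,\eps)$. After a deterministic change of basis, $x$ is one column of $X$ and the others are independent standard Gaussian vectors. So $M$ projects on a uniform $m$-dimensional subspace of $x^\perp$. Therefore $B=\|Mu\|^2$ has the stated law, and $Mu=Bu+\sqrt{B(1-B)}\,w$ for a unit vector $w\perp\{x,u\}$. Invariance under the orthogonal maps fixing $x$ and $u$ shows that $w$ is uniform and independent of $B$. Also $Hu=\sqrt{1-B}\,f$.

Now condition on $B$ and $w$ as well. The same invariance gives $H=\hat x\hat x^\top+ff^\top+H'$, where $H'$ is a uniform projection of rank $p-2$ in the $(n-3)$-dimensional space $\{x,u,w\}^\perp$. The component of $G\hat e$ in this space has squared norm $\|G\hat e\|^2-a^2-b^2-c^2=h$. The fraction $B'$ of it retained by $H'$ has the stated conditional law. This last argument works for any $l$.
\end{proof}

\begin{lemma}\label{l2}
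Assume (A1), (A3), (A4) and $y'\neq0$ almost surely. Let $v=q+\tau\xi-\xi^2-\eta^2$. There is a vector $(N_1,\dots,N_4)$, with $N_3=(B-\mu)/s_n$, whose conditional law given $(x,\eps)$ tends to $\cN_4(0,I)$ uniformly in $(x,\eps)$, and such that
\begin{align}
a&=\mu\xi+n^{-1/2}\big(2\sqrt{\kappa\mu v}\,N_1+\kappa\sqrt{2q}\,N_2+\sqrt{2\kappa\mu}\,\xi N_3+\oP(1)\big),\label{aexp}\\
W/s_n&=\big(J_2^{1/4}\eta+\oP(1)\big)^2+\mathcal E+\oP(1),\label{Wexp}\\
\Delta^2&=(q+\tau\mu\xi)^2+2q\kappa\mu\xi^2+\oP(1),\qquad \Delta\ge c_0^2.\label{Dexp}
\end{align}
Here
\[
\mathcal E=-\sqrt{2\mu}\,\xi\big(\sqrt{\mu v}\,N_1+\sqrt{2\kappa q}\,N_2\big)-\mu\xi^2N_3+(\kappa q+\mu v)N_4 .
\]
The squares of the four coefficients of $\mathcal E$ sum to $(q+\tau\mu\xi-\mu\eta^2)^2+2q\kappa\mu\xi^2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection on $\{x,u\}^\perp$, so that $v=\|\Pi Gu\|^2$. Write $w=\Pi\tilde w/\|\Pi\tilde w\|$, with $\tilde w$ standard Gaussian and independent of $(x,\eps,B,B')$. Let $N_1$ be the coordinate of $\tilde w$ along $\Pi Gu$, or along any unit vector if $v=0$. Let $N_2=\tilde w^\top G\tilde w/\sqrt{2qn}$ and $N_4=(B'-\kappa)/s_n$.

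Removing boundedly many orthogonal components of $\tilde w$ changes $N_2$ by $\OP(n^{-1/2})$. Hence $N_1$ and $N_2$ are asymptotically independent standard normal variables, and
\[
\sqrt n\,u^\top Gw=\sqrt v\,N_1+\oP(1),\qquad \sqrt n\,w^\top Gw=\sqrt{2q}\,N_2+\oP(1).
\]
By (A4), $ns_n\to\infty$ and all parameters of the Beta laws diverge. So $N_3$ and $N_4$ are asymptotically standard normal. In addition, $\sqrt B-\sqrt\mu$ and $\sqrt{1-B}-\sqrt\kappa$ are $\OP(n^{-1/2})$, and $(1-B)/\kappa=1+\oP(1)$.

Expanding $a=\hat e^\top G\hat e$ now gives \eqref{aexp}. In particular $a/\sqrt\mu=\sqrt\mu\,\xi+\OP(m^{-1/2})$. Together with $\Delta\ge\|G\hat e\|^2\ge c_0^2$, this gives \eqref{Dexp}. In the same way,
\begin{gather*}
b=\sqrt{\kappa\mu}\,\xi+\OP(n^{-1/2}),\qquad c=\sqrt\mu\,\eta+\OP(n^{-1/2}),\qquad h=\kappa q+\mu v+\oP(1),\\
\zeta:=w^\top G\hat e=n^{-1/2}\big(\sqrt{\mu v}\,N_1+\sqrt{2\kappa q}\,N_2+\oP(1)\big).
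\end{gather*}

By Lemma \ref{l1}, $W=\mu c^2+\mu b^2-\kappa a^2+(B'-\kappa)h$. Since $w=\sqrt{1-B}\,\hat e-\sqrt Bf$, we have $\sqrt B\,b=\sqrt{1-B}\,a-\zeta$. This gives the identity
\[
W=\mu c^2-2\sqrt{1-B}\,a\zeta+\zeta^2-(B-\mu)(a^2+b^2)+(B'-\kappa)h .
\]
Divide by $s_n$, and use $\mu^2/s_n=\sqrt{J_2}$, $\zeta^2=\OP(1/n)$ and $a^2+b^2=\mu\xi^2+\oP(1)$. The result is \eqref{Wexp}. Finally, the squared coefficients sum to $(\kappa q+\mu v+\mu\xi^2)^2+2q\kappa\mu\xi^2$, which is the stated expression.
\end{proof}

The next lemma constructs the prior used in Proposition \ref{p4}.

\begin{lemma}\label{l3}
Let $p<n$. Let $R$ be a $p\times p$ upper triangular matrix with independent entries $R_{ii}\sim\chi_{n-i+1}$ and $R_{ij}\sim\cN(0,1)$ for $i<j$. There is a random vector $\delta$, independent of $R$, such that $R\delta\sim\cN_p(0,I)$ and $\|\delta\|^2\sim\Be(p/2,(n-p)/2)$.
\end{lemma}

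\begin{proof}
Let $u_1,\dots,u_p$ be independent of each other and of $R$, with $u_i$ distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-i+1}$. Then $R_{ii}u_i\sim\cN(0,1)$. For $i=p,p-1,\dots,1$, define
\[
t_i=\sum_{j>i}\delta_j^2,\qquad \delta_i=u_i\sqrt{1-t_i}.
\]
Condition on the $u_j$ and on the rows $j$ of $R$, for all $j>i$. Then
\[
(R\delta)_i=\sqrt{1-t_i}\,R_{ii}u_i+\sum_{j>i}R_{ij}\delta_j
\]
is the sum of independent $\cN(0,1-t_i)$ and $\cN(0,t_i)$ variables. It is thus standard normal and independent of the later coordinates. This proves the first claim.

Next, $1-\|\delta\|^2=\prod_i(1-u_i^2)$, with independent factors of law $\Be((n-i)/2,1/2)$. The moments of the product telescope to those of $\Be((n-p)/2,p/2)$.
\end{proof}

The following lemma lets us read the norms of a random matrix from the limit law of its quadratic form.

\begin{lemma}\label{l4}
Let $E_n$ be random symmetric matrices, $z$ an independent standard Gaussian vector, and $c_n$ real numbers. If $\Theta_n=\frac12z^\top E_nz-c_n\Rightarrow\cN(0,d^2)$ with $d\ge0$, then $\|E_n\|=\oP(1)$ and $\frac12\|E_n\|_F^2\le d^2+\oP(1)$.
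\end{lemma}

\begin{proof}
Given $E_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, write $\Theta_n=b_n+\frac12\sum\lambda_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$. The conditional variance is $s^2=\frac12\|E_n\|_F^2$. The conditional fourth moment of $\Theta_n$ is at most $C(b_n^2+s^2)^2$. By the Paley--Zygmund inequality, $\Theta_n^2\ge(b_n^2+s^2)/2$ with conditional probability at least $1/C$. Hence $b_n$ and $s$ are bounded in probability.

Suppose that $\PP[\lambda_1\ge\epsilon]\ge2\epsilon$ along a subsequence. Choose $K$ such that $\PP[\max(|b_n|,s)>K]\le\epsilon$. Chebyshev's inequality for the terms with $i\ge2$ gives
\[
\PP[\Theta_n>x]\ge\tfrac34\epsilon\,\PP\big[\epsilon(\zeta_1^2-1)/2>x+3K\big],\qquad x>0 .
\]
The right side does not depend on $n$ and decays only exponentially in $x$. This contradicts the Gaussian limit. The same argument applies to $-E_n$, so $\|E_n\|=\oP(1)$.

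Suppose next that $\PP[s\ge d+\epsilon]\ge2\epsilon$ along a subsequence. Since $\|E_n\|=\oP(1)$, Lyapunov's theorem gives
\[
\liminf\PP[\Theta_n>x]\ge\epsilon\,\Phi\big(-(x+K)/(d+\epsilon)\big),\qquad x>0 .
\]
For large $x$ this exceeds the tail of $\cN(0,d^2)$, again a contradiction.
\end{proof}

\begin{lemma}\label{l5}
Let $B\sim\Be(a_1,a_2)$, $a_*=a_1a_2/(a_1+a_2)$ and $\bar B=(a_1+a_2)(B-\E B)/\sqrt{a_*}$. For $|\lambda|<\sqrt{a_*}$,
\[
\log\E e^{\lambda\bar B}\le\frac{\lambda^2}{2(1-|\lambda|/\sqrt{a_*})}.
\]
\end{lemma}

\begin{proof}
Write $B=\Gamma_1/(\Gamma_1+\Gamma_2)$, with independent Gamma variables of shapes $a_1$ and $a_2$. Their sum is independent of $B$. So $\sqrt{a_*}\bar B$ is the conditional expectation given $B$ of $(1-\E B)\Gamma_1-(\E B)\Gamma_2$, a centred variable with variance $a_*$. Apply Jensen's inequality, the Gamma Laplace transform and the bound $-\log(1-x)-x\le x^2/(2(1-|x|))$.
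\end{proof}

\begin{lemma}\label{l6}
(i) If (A3) holds and $\mu\to0$, then $\|S\|=\oP(1)$.

(ii) If $k\to\infty$ and $k/n\to0$, the upper left $k\times k$ block $H_k$ of $H$ satisfies
\[
\|H_k-\kappa I\|=\oP(1),\qquad \|H_k\|=\OP\Big(\frac{k+p}n\Big),\qquad \tr H_k^2=(1+\oP(1))\frac{kp(k+p)}{n^2}.
\]
\end{lemma}

\begin{proof}
An $n_1\times n_2$ standard Gaussian matrix $\Xi$ satisfies $\|\Xi^\top\Xi-n_1I\|=\OP(\sqrt{n_1n_2}+n_2)$ \citep{DS}.

(i) The spectrum of $S$ has the law of that of $(\Xi^\top\Xi)^{-1}\Xi^\top G\Xi$, with $\Xi$ of size $n\times m$. Apply the bound to $\Xi$, to its first $k$ rows and to its other rows. This gives $\|\Xi^\top\Xi/n-I\|=\oP(1)$ and $\|\Xi^\top G\Xi/n\|=\oP(1)$.

(ii) The block $H_k$ has the law of $(\Xi^\top\Xi)^{-1/2}\Xi_1^\top\Xi_1(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ has size $n\times k$ and $\Xi_1$ consists of its first $p$ rows. Its eigenvalues are those of $\Xi_1^\top\Xi_1/n$ up to uniform factors $1+\oP(1)$. This gives the two norm bounds. The variable $\tr(\Xi_1^\top\Xi_1)^2$ has mean $kp(k+p+1)$. By the Gaussian Poincar\'e inequality, its variance is at most $16\,\E\tr(\Xi_1^\top\Xi_1)^3\le Ckp(k+p)^2$. The last claim follows.
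\end{proof}

\begin{lemma}\label{l7}
Under (A3), $\E(\tr A-q\kappa m)^2\le C\kappa^2\cI_1/m$.
\end{lemma}

\begin{proof}
We have $\tr A=\sum_{i\le k<j}H_{ij}^2$. From $H^2=H$ and $H_{11}\sim\Be(p/2,m/2)$ we get $\E H_{12}^2=pm/(n(n-1)(n+2))$. Hence $\E\tr A=q\kappa m+O(\kappa\mu)$. By \eqref{AS} and $\E\tr S=0$, it follows that $\E\tr S^2=O(\mu m)$.

Write $H=OH^{(0)}O^\top$, with $H^{(0)}$ fixed and $O$ uniform on $SO(n)$. For the Frobenius metric, the variance of a smooth function of $O$ is at most $C/n$ times the mean squared norm of its gradient \citep[Chapter 5]{Mec}. For $\tr A=\tr(HGMG)$, this squared norm is at most
\[
4\|HG(M-H)GM\|_F^2=4\tr\big(A(2S-\tau I)^2\big)\le C\big(\tau^2\tr A+\min(\tr A,\tr S^2)\big),
\]
since $\|A\|,\|S\|\le1$. As $\min(\kappa,\mu)\le2\kappa\mu$, we obtain $\E(\tr A-q\kappa m)^2\le C\kappa\mu(\tau^2+\mu)$. On the other hand,
\[
\kappa^2\cI_1=\tfrac12\kappa\mu m(\mu+\tau^2\kappa/q)\ge\tfrac12\kappa\mu m\max(\mu,\tau^2).\qedhere
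\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Anatolyev(2012)]{Ana} Anatolyev, S., Inference in regression models with many regressors. \emph{Journal of Econometrics}, \textbf{170}, 368--382, 2012.

\bibitem[Anatolyev and S{\o}lvsten(2023)]{AS} Anatolyev, S., S{\o}lvsten, M., Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics}, \textbf{236}, 105473, 2023.

\bibitem[Andrews(1993)]{And} Andrews, D.W.K., Tests for parameter instability and structural change with unknown change point. \emph{Econometrica}, \textbf{61}, 821--856, 1993.

\bibitem[Bondar and Milnes(1981)]{BM} Bondar, J.V., Milnes, P., Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{57}, 103--128, 1981.

\bibitem[Calhoun(2011)]{Cal} Calhoun, G., Hypothesis testing in linear regression when $k/n$ is large. \emph{Journal of Econometrics}, \textbf{165}, 163--174, 2011.

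\bibitem[Charbonnier et al.(2015)]{CVV} Charbonnier, C., Verzelen, N., Villers, F., A global homogeneity test for high-dimensional linear regression. \emph{Electronic Journal of Statistics}, \textbf{9}, 318--382, 2015.

\bibitem[Chen et al.(2009)]{CPQ} Chen, S.X., Peng, L., Qin, Y.-L., Effects of data dimension on empirical likelihood. \emph{Biometrika}, \textbf{96}, 711--722, 2009.

\bibitem[Cho and Li(2025)]{CL} Cho, H., Li, H., Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552, 2025.

\bibitem[Chow(1960)]{Chow} Chow, G.C., Tests of equality between sets of coefficients in two linear regressions. \emph{Econometrica}, \textbf{28}, 591--605, 1960.

\bibitem[Ciuperca and Salloum(2015)]{CS} Ciuperca, G., Salloum, Z., Empirical likelihood test for high-dimensional two-sample model. arXiv:1504.05690, 2015.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K.R., Szarek, S.J., Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366, North-Holland, 2001.

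\bibitem[Dicker(2014)]{Dic} Dicker, L.H., Variance estimation in high-dimensional linear models. \emph{Biometrika}, \textbf{101}, 269--284, 2014.

\bibitem[D\"umbgen and Davies(2018)]{DD} D\"umbgen, L., Davies, L., Connecting model-based and model-free approaches to linear least squares regression. arXiv:1807.09633, 2018.

\bibitem[Gao and Wang(2022)]{GW} Gao, F., Wang, T., Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. \emph{Annals of Statistics}, \textbf{50}, 2950--2972, 2022.

\bibitem[Giri and Kiefer(1964)]{GK} Giri, N., Kiefer, J., Minimax character of the $R^2$-test in the simplest case. \emph{Annals of Mathematical Statistics}, \textbf{35}, 1475--1490, 1964.

\bibitem[Giri et al.(1963)]{GKS} Giri, N., Kiefer, J., Stein, C., Minimax character of Hotelling's $T^2$ test in the simplest case. \emph{Annals of Mathematical Statistics}, \textbf{34}, 1524--1535, 1963.

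\bibitem[Hjort et al.(2009)]{HMV} Hjort, N.L., McKeague, I.W., Van Keilegom, I., Extending the scope of empirical likelihood. \emph{Annals of Statistics}, \textbf{37}, 1079--1111, 2009.

\bibitem[Lehmann and Romano(2005)]{LR} Lehmann, E.L., Romano, J.P., \emph{Testing Statistical Hypotheses}, 3rd edition. Springer, 2005.

\bibitem[Liu et al.(2021)]{LGS} Liu, H., Gao, C., Samworth, R.J., Minimax rates in sparse, high-dimensional change point detection. \emph{Annals of Statistics}, \textbf{49}, 1081--1112, 2021.

\bibitem[Meckes(2019)]{Mec} Meckes, E.S., \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[Shalaevskii(1969)]{Sha} Shalaevskii, O.V., Minimax character of the $R^2$-test. I. \emph{Zapiski Nauchnykh Seminarov LOMI}, \textbf{13}, 183--248, 1969.

\bibitem[Shen and Xu(2026)]{SX} Shen, X., Xu, L., An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418, 2026.

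\bibitem[Zellner(1986)]{Zel} Zellner, A., On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243, North-Holland, 1986.

\bibitem[Zhu and Bradic(2016)]{ZB} Zhu, Y., Bradic, J., Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580, 2016.

\bibitem[Zi et al.(2012)]{ZZL} Zi, X., Zou, C., Liu, Y., Two-sample empirical likelihood method for difference between coefficients in linear regression model. \emph{Statistical Papers}, \textbf{53}, 83--93, 2012.

\end{thebibliography}
\end{document}
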